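\documentclass[journal,a4paper,onecolumn,oneside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\vn}{\circledast}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Cb}{C_{\mathrm{BMP}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Capacity of Symmetric Binary\\Message-Passing Decoders on Tree-Like Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest design rate at which binary message passing can reach a vanishing bit error probability is determined for every binary-input memoryless symmetric channel. The decoders are symmetric and extrinsic, keep no history of messages, and have the unquantized channel values at the variable nodes. The graph must be tree-like for the number of iterations performed. Apart from this, the graph and the component codes are arbitrary. The limit is given by an optimization over a single variable node, and it equals the Shannon capacity only for the binary symmetric channel. For the Gaussian channel the optimization is solved in closed form at rates up to 0.2 and from 0.8 upwards. In the first range, soft channel values give no gain over the hard decision capacity. In the second range, the limit is an explicit integral of the $Q$ function, and the ratio of the required redundancy to the Shannon redundancy tends to $4/\pi$ as the rate tends to one. The limit is approached with long component codes that are allowed to be nonlinear.
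\end{abstract}

\section{Introduction}
\label{sec:intro}
Gallager's hard decision algorithms for low-density parity-check (LDPC) codes send one bit along each edge of the graph \cite{Gallager,RU01}. Lechner, Pedersen and Kramer \cite{LPK} observed that a restriction on the messages need not be a restriction on the channel output. In their binary message-passing (BMP) decoder, a variable node keeps its soft channel value, adds the L-values of the incoming bits, and sends the sign of the sum. This gains more than 1~dB over hard decisions with the same data flow. The principle was later carried over to product and staircase codes for optical links, where component codes replace the single parity checks \cite{SR,CR}.

In this work, we ask how far the principle can go if the graph, the component codes and the node rules are all chosen optimally. Belief propagation achieves capacity with spatially coupled codes \cite{KRU} and, by a recent result of Mergen, with irregular codes (see \cite{KU}). For decoders with coarse messages, the question of approaching capacity is raised in \cite{GLS}. The optimum rules for a given LDPC ensemble are studied in \cite{Ardakani}, and thresholds of particular ensembles are computed in \cite{LPK,SR,CR}. Jian, Pfister and Narayanan \cite{JPN} showed that iterative hard decision decoding approaches the capacity of the binary symmetric channel (BSC) at high rates. Bounded messages are known to cause a loss in the different problem of reconstruction on trees \cite{JKLM}. For soft channels, we know of no earlier limit below the Shannon capacity that holds for all component codes.

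We work in the setting of density evolution: the graph is tree-like, and the rules are symmetric, extrinsic and without memory. Rates are design rates, and the criterion is the bit error probability. In this setting we prove the following.
\begin{itemize}
\item For every binary-input memoryless symmetric (BMS) channel $\W$, the supremum $\Cb(\W)$ of the achievable rates is the value of an optimization over one variable node (Theorems~\ref{th:converse} and~\ref{th:capacity}). It is approached with the variable node rule of \cite{LPK} and long, in general nonlinear, component codes.
\item $\Cb(\W)$ equals the Shannon capacity if and only if $\W$ is a BSC (Theorem~\ref{th:gap}).
\item For the binary-input additive white Gaussian noise (BIAWGN) channel with noise variance $1/s$, Theorem~\ref{th:gauss} gives
\begin{equation}
\label{eq:intro}
\Cb=1-\frac{2}{\ln2}\int_s^\infty Q(\sqrt t)\bigl(1-Q(\sqrt t)\bigr)\,dt\qquad\text{for } s\ge3,
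\end{equation}
which covers all rates from $0.8$ upwards. For $s\le1/2$, which covers all rates up to $0.2$, $\Cb$ equals the hard decision capacity. In both ranges nothing is gained if the check nodes answer with arbitrary finite precision.
\end{itemize}
For $1/2<s<3$ the general characterization holds, but we do not have a closed form.

The converse is an area argument in the tradition of \cite{AKtB,BN,Kumar,KU}. The additional point is that the area is measured against the hard decision seen by a check node, and that the resulting bound can be attained. Formula \eqref{eq:intro} can be read in this way. The conditional entropy of the BIAWGN channel is half the integral of the minimum mean square error over all larger signal to noise ratios \cite{GSV}. A BMP decoder pays instead for the mean square error $4Q(1-Q)$ that remains after a hard decision.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:components} treats the two kinds of nodes separately, and Section~\ref{sec:capacity} combines them into the capacity theorem. Section~\ref{sec:gauss} is devoted to the Gaussian channel, and Section~\ref{sec:numerical} gives numerical values.

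\section{Preliminaries}
\label{sec:prelim}

\subsection{Channels}
Information is measured in nats and code rates in bits. The binary entropy function is $h(\cdot)$. We write $\B(\theta)$ for the BSC with crossover probability $(1-\theta)/2$ and call $\theta$ its \emph{bias}. Let $\ca$ be a BMS channel with uniform input $X\in\{\pm1\}$ and output $Y$. It is a mixture of BSCs whose random bias $T_\ca=|\E[X|Y]|$ is known to the receiver. We define
\begin{equation}
\beta(\ca)=\E T_\ca,\qquad \epsilon(\ca)=\frac{1-\beta(\ca)}2,\qquad \mu_k(\ca)=\E T_\ca^{2k},\qquad H(\ca)=H(X|Y).
\end{equation}
The best hard decision has error probability $\epsilon(\ca)$ and bias $\beta(\ca)$.

The channel $\ca\vn\cb$ delivers conditionally independent outputs of $\ca$ and $\cb$ for the same input. We write $\ca\preceq\cb$ if $\ca$ is a degraded version of $\cb$, and this order is preserved by $\vn$. We use the following standard facts \cite[Ch.~4]{MCT}, \cite[Sec.~II]{Kumar}. First,
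\begin{equation}
\label{eq:two}
\beta(\ca\vn\B(\theta))=\E\max(T_\ca,\theta),\qquad
1-\mu_1(\B(b)\vn\B(\theta))=\frac{(1-b^2)(1-\theta^2)}{1-b^2\theta^2}.
\end{equation}
Second,
\begin{equation}
\label{eq:blackwell}
\ca\preceq\cb\iff \E\max(T_\ca,\theta)\le\E\max(T_\cb,\theta)\ \text{ for all }\theta\in[0,1],
\end{equation}
and in this case $\E f(T_\ca)\le\E f(T_\cb)$ for every continuous, convex, nondecreasing $f$. Third, with $\alpha_k=1/(2k(2k-1))$,
\begin{equation}
\label{eq:entropy}
H(\ca\vn\cb)=\sum_{k\ge1}\alpha_k(1-\mu_k(\ca))(1-\mu_k(\cb)).
\end{equation}
Hence the information that $\ca$ adds to a hard decision of bias $b$ is
\begin{equation}
\label{eq:J}
J(b,\ca)=H(\B(b))-H(\B(b)\vn\ca)=\sum_{k\ge1}\alpha_k(1-b^{2k})\mu_k(\ca).
\end{equation}
In particular, $J(b,\B(\theta))=h(\frac{1-b\theta}2)-h(\frac{1-\theta}2)$.

\subsection{Codes and Decoders}
\label{sec:model}
Consider a bipartite graph with $N$ variable nodes, all transmitted over $\W$. A check node $c$ of degree $d_c$ carries an arbitrary nonempty component code $\code_c\subseteq\{\pm1\}^{d_c}$, and each edge $e=(v,c)$ carries a sign $S_e$. A word $(x_v)$ is a codeword if $(S_ex_v)_{e=(v,c)}\in\code_c$ for all $c$. The design rate $R$ is defined by
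\begin{equation}
N(1-R)\ln2=\sum_c\rho(\code_c),\qquad \rho(\code_c)=d_c\ln2-\ln|\code_c|.
\end{equation}

We average over the signs as follows. Draw a uniform word $X\in\{\pm1\}^N$ and independent uniform words $V_c\in\code_c$, and put $S_e=X_vV_{c,e}$. For linear component codes this is the usual random coset. Given the signs, $X$ is uniform on the code. The probability of a sign pattern is the size of its code divided by $2^N\prod_c|\code_c|$. Summing over the patterns shows that the code has fewer than $2^{N(R-\delta)}$ words with probability at most $2^{-N\delta}$.

A \emph{BMP decoder} performs $m$ iterations. In each iteration the variable nodes send messages in $\{\pm1\}$, and then the check nodes do. The rules may be randomized and may depend on the edge and the iteration. They satisfy three conditions.
\begin{enumerate}
\item \emph{Extrinsic rules without memory.} A message on edge $e$ is computed from at most one earlier incoming message per other edge, selected in advance. A variable node also uses its channel L-value. The final decision uses the channel L-value and one incoming message per edge.
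\item \emph{Symmetry.} Negating all inputs of a variable node negates its output (in distribution, if the rule is randomized). A check node with inputs $M_{e'}$ sends $S_e\,\psi((S_{e'}M_{e'})_{e'\ne e})$, where $\psi$ is arbitrary.
\item \emph{Tree-like graph.} The girth exceeds $4m$.
\end{enumerate}
Some restriction on memory is necessary, since otherwise a check node could collect an L-value bit by bit.

Let $P_b$ be the average bit error probability. A rate is \emph{achievable} if $P_b$ can be made arbitrarily small with at least this design rate. The supremum of the achievable rates is denoted by $\Cb(\W)$.

A \emph{soft-return decoder} is defined in the same way, except that the messages from the check nodes may take values in any finite set on which the signs $\pm1$ act. This class contains the extrinsic decoders that are used for density evolution in \cite{SR,CR}. There the answer of a component decoder depends on the hard channel decision of the target bit, which we emulate by returning both possible answers. The intrinsic decoding of product codes with short cycles is not covered.

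\section{Redundancy of Component Decoders}
\label{sec:components}

\subsection{Check Node Decoder}
Let $V$ be uniform on a code $\code$ of length $n$. For $\mathbf b\in[0,1]^n$, let $Z_1,\dots,Z_n$ be independent signs with means $b_1,\dots,b_n$. The best possible answer of the check node at position $j$ is described by the BMS channel
\begin{equation}
\label{eq:best}
\ca_j(\mathbf b):\quad X\mapsto\bigl(XV_j,\ (V_iZ_i)_{i\ne j}\bigr).
\end{equation}
It does not depend on $b_j$, and it improves with respect to $\preceq$ when the other biases increase. The first lemma says that every improvement of the answers must be paid for with redundancy.

\begin{lemma}
\label{lem:area}
Let $\mathbf 0=\mathbf b^0\le\mathbf b^1\le\dots\le\mathbf b^m$ coordinatewise. Let $\y_j^t\preceq\ca_j(\mathbf b^t)$ for $0\le t\le m$, and let $\y_j^{-1}=\B(0)$. Then
\begin{equation}
\label{eq:area}
\rho(\code)\ge\sum_{j=1}^n\sum_{t=0}^m\bigl[J(b_j^t,\y_j^t)-J(b_j^t,\y_j^{t-1})\bigr].
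\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $X$ be uniform on $\{\pm1\}^n$, and put $S_j=X_jV_j$ and $M_j=X_jZ_j$. Define $F(\mathbf b)=I(X;S|M)$, so that $F(\mathbf 0)=\rho(\code)$. The channel from $X_j$ to $O_j=(S,(M_i)_{i\ne j})$ is equivalent to $\ca_j(\mathbf b)$.

Raise $b_j$ to $b_j'$, coupling the observations so that $O_j-X_j-M_j'-M_j$ is a Markov chain. The other $M_i$ are independent of $(X_j,M_j,M_j')$. Therefore $F$ decreases by
\begin{equation}
I(S;M_j'|M)=I(O_j;M_j'|M_j)=J(b_j,\ca_j(\mathbf b))-J(b_j',\ca_j(\mathbf b)).
\end{equation}
By \eqref{eq:J}, this difference does not increase if the channel is degraded. Passing from $\mathbf b^t$ to $\mathbf b^{t+1}$ one coordinate at a time gives
\begin{equation}
\label{eq:a1}
F(\mathbf b^t)-F(\mathbf b^{t+1})\ge\sum_j\bigl[J(b_j^t,\y_j^t)-J(b_j^{t+1},\y_j^t)\bigr].
\end{equation}
Since the $X_j$ are independent given $M$, we also have
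\begin{equation}
\label{eq:a2}
F(\mathbf b^m)\ge\sum_jI(X_j;S|M)=\sum_jJ(b_j^m,\ca_j(\mathbf b^m))\ge\sum_jJ(b_j^m,\y_j^m).
\end{equation}
Adding \eqref{eq:a1} for $0\le t<m$ to \eqref{eq:a2} and regrouping yields \eqref{eq:area}.
\end{IEEEproof}

The second lemma shows that this price suffices for binary answers. The codewords are arranged in nested clouds, as in superposition coding \cite{Bergmans}. From poor inputs the decoder finds only the center of a large cloud, which is a noisy estimate of the codeword. The redundancy equals the rate of source coding with degraded side information \cite{WZ,HB}. We obtain the code by fixing bin indices, a device taken from \cite{YAG}.

\begin{lemma}
\label{lem:code}
Let $0=\theta_0\le\theta_1\le\dots\le\theta_m\le1$, let $0\le b_1\le\dots\le b_m<1$, and let $\delta>0$. For all large $n$ there is a code $\code$ of length $n$ with
\begin{equation}
\label{eq:coderate}
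\frac{\rho(\code)}n\le\sum_{t=1}^m\bigl[J(b_t,\B(\theta_t))-J(b_t,\B(\theta_{t-1}))\bigr]+\delta
\end{equation}
and there are $m$ randomized decoders with the following property. Decoder $t$ estimates each position from the other positions only. If any codeword is sent over $\B(b_t)$, the expected fraction of wrong estimates is at most $(1-\theta_t)/2+\delta$.
\end{lemma}
\begin{IEEEproof}
Take a Markov chain $U_1-\dots-U_m-X-A_m-\dots-A_1$ of uniform signs, in which the channels from $X$ to $U_t$ and $A_t$ are $\B(\theta_t)$ and $\B(b_t)$. Let $U_0$ be constant, and take $n$ independent copies of the chain. By the Slepian--Wolf theorem \cite{SW}, there is a function $\Lambda_t$ of $U_t^n$ with
\begin{equation}
H(\Lambda_t)\le n\bigl[H(U_t|U_{t-1},A_t)+\delta/(2m)\bigr]
\end{equation}
such that $U_t^n$ can be recovered from $(\Lambda_t,U_{t-1}^n,A_t^n)$ with error probability $o(1)$. Put $\Lambda=(\Lambda_1,\dots,\Lambda_m)$. From $\Lambda$ and $A_t^n$ we can simulate $A_{t-1}^n,\dots,A_1^n$ and recover $U_1^n,\dots,U_t^n$ in turn, again with error probability $o(1)$.

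To estimate position $j$, decoder $t$ replaces the $j$th symbol of $A_t^n$ by a fair coin, runs this procedure, and outputs the $j$th symbol of its estimate of $U_t^n$. The replacement multiplies the probability of any event by at most $1/(1-b_t)$. Hence the output is the $j$th symbol of $U_t^n$ with probability $1-o(1)$, uniformly in $j$. The fraction $\Delta_t$ of estimates that differ from $X^n$ therefore satisfies $\E|\Delta_t-(1-\theta_t)/2|\to0$.

For a value $\lambda$ of $\Lambda$, let $\code(\lambda)$ be the set of words for which all $m$ decoders, run with $\lambda$, meet the error bound of the lemma. Given $X^n$, the word $A_t^n$ is independent of $\Lambda$. Markov's inequality thus gives $\Pr[X^n\in\code(\Lambda)]\to1$, and consequently
\begin{equation}
\max_\lambda\ln|\code(\lambda)|\ge H(X^n|\Lambda)-o(n).
\end{equation}
All $U_t^n$ can be recovered from $(\Lambda,X^n)$ with error probability $o(1)$. By Fano's inequality,
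\begin{align}
\tfrac1nH(X^n|\Lambda)&\ge H(U_1,\dots,U_m,X)-\tfrac1nH(\Lambda)-o(1)\nonumber\\
&\ge H(X|U_m)+\sum_t\bigl[I(U_t;A_t)-I(U_{t-1};A_t)\bigr]-\delta/2-o(1).
\end{align}
Finally, $\ln2-H(X|U_m)=\sum_t[I(U_t;X)-I(U_{t-1};X)]$ and $I(U_i;X)-I(U_i;A_t)=J(b_t,\B(\theta_i))$. So the largest $\code(\lambda)$ satisfies \eqref{eq:coderate}.
\end{IEEEproof}

\subsection{Variable Node Decoder}
We now charge the redundancy to the variable nodes. The \emph{state} of a variable node with $d$ edges is a list $(\y_1,\dots,\y_d)$ of BMS channels that describe its incoming messages. Let $\y_{\sim e}$ be the $\vn$-product of all entries except $\y_e$, and let $\y_{\rm all}$ be the product of all entries. The best outgoing bit on edge $e$ has bias
\begin{equation}
\beta_e=\beta(\W\vn\y_{\sim e}).
\end{equation}
A \emph{step} replaces one entry $\y_e$ by some $\y_e'\succeq\y_e$. Its \emph{cost} is
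\begin{equation}
\label{eq:cost}
J(\beta_e,\y_e')-J(\beta_e,\y_e)=\sum_{k\ge1}\alpha_k(1-\beta_e^{2k})\,\Delta\mu_k,\qquad \Delta\mu_k=\mu_k(\y_e')-\mu_k(\y_e)\ge0.
\end{equation}
The cost is nonincreasing in $\beta_e$. A \emph{schedule} is a finite sequence of steps, with any $d$, that starts with all entries equal to $\B(0)$ and ends with some entry equal to $\B(1)$. We define
\begin{align}
K(\W)&=\inf\{\text{total cost of a schedule whose entries are always BSCs}\},\label{eq:K}\\
K^*(\W)&=\inf\{\text{total cost of a schedule}\}\le K(\W).
\end{align}
Thus $K(\W)$ is an infimum over increasing staircase paths in the cubes $[0,1]^d$. It involves neither a code nor a graph. Both quantities are nonincreasing when $\W$ improves. The schedule with a single step shows that
\begin{equation}
\label{eq:hard}
K(\W)\le h(\epsilon(\W)).
\end{equation}

\section{Capacity}
\label{sec:capacity}

\subsection{Converse}
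\begin{theorem}
\label{th:converse}
Every code and BMP decoder as in Section~\ref{sec:model} with $P_b\le1/2$ satisfy
\begin{equation}
\label{eq:converse}
(1-R)\ln2\ge K(\W)-h(P_b).
\end{equation}
For soft-return decoders the same bound holds with $K^*(\W)$ in place of $K(\W)$.
\end{theorem}
\begin{IEEEproof}
We define a reference recursion on the edges, starting from $b_e^0=0$. Let $\ca_e^t$ be the channel \eqref{eq:best} at the check node of $e$ when the input biases are $b_{e'}^t$. Put $\y_e^t=\B(\beta(\ca_e^t))$ for BMP decoders and $\y_e^t=\ca_e^t$ for soft-return decoders. At the variable node of $e$ put $b_e^{t+1}=\beta(\W\vn\y^t_{\sim e})$. By induction, $b_e^t$ and $\y_e^t$ are nondecreasing in $t$.

Now multiply each message and each channel L-value of the actual decoder by the bit $X_v$ of its variable node. By symmetry, the joint law of these normalized quantities does not depend on $X$. Each of them is determined by the normalized channel values, the words $V_c$ and the coins in its computation tree. Because of the girth, the normalized inputs of a node are independent of each other. At a check node they are also independent of $V_c$.

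We claim that in iteration $t$ the variable node message on $e$ is a BSC with absolute bias at most $b_e^t$, and that the check node message is degraded with respect to $\y_e^t$. This follows by induction. A bit computed from a degraded version of $\W\vn\y_{\sim e}^{t-1}$ has absolute bias at most $b_e^t$. A check node message computed from such bits is degraded with respect to $\ca_e^t$. If it is binary, it is a BSC and hence degraded with respect to $\B(\beta(\ca_e^t))$. In particular, the final decision at node $v$ has error probability at least $p_v=\epsilon(\W\vn\y^m_{\rm all})$.

For each $v$ we form a schedule with one entry per edge of $v$ and one extra entry. For $t=0,\dots,m$, raise the entries of the edges from $\y_e^{t-1}$ to $\y_e^t$ one after another, where $\y_e^{-1}=\B(0)$. In each of these steps $\beta_e\ge b_e^t$. Then raise the extra entry to $\B(1)$, which costs $h(p_v)$. For BMP decoders all entries are BSCs, so
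\begin{equation}
K(\W)\le h(p_v)+\sum_{e\ni v}\sum_{t=0}^m\bigl[J(b_e^t,\y_e^t)-J(b_e^t,\y_e^{t-1})\bigr].
\end{equation}
For soft-return decoders this holds with $K^*(\W)$. Sum over $v$, group the edges by check nodes, and apply Lemma~\ref{lem:area}. The concavity of $h$ then gives \eqref{eq:converse}.
\end{IEEEproof}

The bound does not depend on the degrees or on the structure of the graph. It therefore applies equally to irregular, protograph-based and spatially coupled constructions.

\subsection{Achievability}
\begin{theorem}
\label{th:capacity}
For every BMS channel $\W$, the codes and BMP decoders of Section~\ref{sec:model} have the capacity
\begin{equation}
\Cb(\W)=1-\frac{K(\W)}{\ln2}.
\end{equation}
Every smaller rate is achievable with variable nodes that send the sign of a sum of L-values. The variable node degree and the number of iterations can be chosen independently of the target error probability.
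\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:converse}. For the lower bound, fix a schedule of BSCs with $d$ entries and $m$ steps. Let $\theta_e^t$ be the bias of entry $e$ after step $t$, and let $\beta_e^t$ be the value of $\beta_e$ before step $t$. Both are nondecreasing in $t$. Fix $\delta>0$ and put $b_e^t=\max(\beta_e^t-2d\delta,0)$.

For each $e=1,\dots,d$, apply Lemma~\ref{lem:code} to $(\theta_e^t)_t$ and $(b_e^t)_t$. This gives codes $\code_e$ of a common length $n$. Take the graph of the $d$-dimensional product code with these components, and pass to a finite cover of girth greater than $4m$. Such covers exist for every finite graph. Every variable node has one check node of each type $e$, so $(1-R)\ln2=\sum_e\rho(\code_e)/n$. By \eqref{eq:coderate} and the continuity of $J$, this is at most the cost of the schedule plus a term that vanishes with $\delta$.

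At each check node, assign the edges to the code positions by an independent uniform permutation. Averaged over the permutations, the normalized inputs of a node are independent, and their biases depend only on the type and the iteration. The variable nodes compute L-values from these biases, add them to the channel L-value, and send the sign. Ties are broken by a fair coin.

We show by induction that the messages entering a check node of type $e$ in iteration $t$ have bias at least $b_e^t$. For $t=1$ the bias is $\beta(\W)=\beta_e^1$. In iteration $t$ the check node adds noise to make the bias exactly $b_e^t$, and it applies decoder $t$ of Lemma~\ref{lem:code}. The position of an edge is uniform, so the answers have bias at least $\theta_e^t-2\delta$. By \eqref{eq:two}, the output bias of a variable node is nondecreasing and $1$-Lipschitz in the absolute bias of each input. The next messages therefore have bias at least $b_e^{t+1}$.

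Some $\theta_e^m$ equals one, so the final error probability is at most $\delta$. At least one choice of the permutations is as good as the average. It remains to let $\delta\to0$ and to take the infimum over schedules.
\end{IEEEproof}

\subsection{Gap to the Shannon Capacity}
\begin{theorem}
\label{th:gap}
For every BMS channel,
\begin{equation}
K^*(\W)\ge H(\W)+\tfrac1{12}\bigl(\Var T_\W\bigr)^2.
\end{equation}
In particular, $\Cb(\W)$ equals the Shannon capacity $1-H(\W)/\ln2$ if and only if $\W$ is equivalent to a BSC.
\end{theorem}
\begin{IEEEproof}
Along a schedule, $H(\W\vn\y_{\rm all})$ decreases from $H(\W)$ to zero. Consider one step and put $\ca=\W\vn\y_{\sim e}$. By \eqref{eq:entropy} and \eqref{eq:cost}, the cost exceeds the decrease in entropy by
\begin{equation}
\sum_k\alpha_k\bigl(\mu_k(\ca)-\beta(\ca)^{2k}\bigr)\Delta\mu_k\ge\tfrac12\Var(T_\ca)\,\Delta\mu_1,
\end{equation}
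because every term is nonnegative by Jensen's inequality.

Let $\tau=\sum_j\mu_1(\y_j)$ before the step. The functional $\mu_1$ is subadditive under $\vn$ by \eqref{eq:two}, so $\mu_1(\ca)-\mu_1(\W)\le\tau$. The left side is the mean square difference of the conditional means of $X$ under the two channels. Hence $T_\ca$ has standard deviation at least $\nu-\sqrt\tau$, where $\nu^2=\Var T_\W$. Along the schedule, $\tau$ grows from zero to at least one in increments $\Delta\mu_1$. The total excess is therefore at least $\frac12\int_0^{\nu^2}(\nu-\sqrt\tau)^2d\tau=\nu^4/12$.

If $\nu=0$, then $\W$ is a BSC and \eqref{eq:hard} gives $K(\W)=H(\W)$.
\end{IEEEproof}

\section{The Gaussian Channel}
\label{sec:gauss}
Let $\G_s$ be the BIAWGN channel with inputs $\pm1$ and noise variance $1/s$, so that $s=2RE_b/N_0$. Given $X=+1$, half the L-value is Gaussian with mean and variance $s$. Its density is $e^zk_s(z)$, where
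\begin{equation}
k_s(z)=\frac1{\sqrt{2\pi s}}\exp\Bigl(-\frac s2-\frac{z^2}{2s}\Bigr).
\end{equation}
Put $q(s)=\epsilon(\G_s)=Q(\sqrt s)$, where $Q$ is the Gaussian tail function, and note that $q'(s)=-k_s(0)/2$. Define
\begin{equation}
\label{eq:Phi}
\Phi(s)=\int_s^\infty2q(t)(1-q(t))\,dt
=2(1-s)q(s)(1-q(s))+\sqrt{\frac{2s}\pi}\,e^{-s/2}(1-2q(s))+\frac{e^{-s}}\pi.
\end{equation}
The second form is verified by differentiation.

\begin{theorem}
\label{th:gauss}
For all $s>0$ we have $K(\G_s)\le\min\{h(q(s)),\Phi(s)\}$. Furthermore,
\begin{equation}
K(\G_s)=K^*(\G_s)=
\begin{cases}
h(q(s)),& 0<s\le1/2,\\
\Phi(s),& s\ge3,
\end{cases}
\qquad\text{and}\qquad
\lim_{s\to\infty}\frac{K(\G_s)}{H(\G_s)}=\frac4\pi.
\end{equation}
\end{theorem}

The proof occupies the rest of this section.

\subsection{A Schedule with Weak Messages}
The bound $h(q(s))$ is \eqref{eq:hard}. For the bound $\Phi(s)$, fix $t_0>0$. Raise $\lfloor t_0/\theta^2\rfloor$ entries one after another from $\B(0)$ to $\B(\theta)$, and then raise one more entry to $\B(1)$. Let $\beta^{(i)}$ be the bias of the hard decision on $\G_s$ combined with $i$ copies of $\B(\theta)$. The weak step that follows costs at most $(1-(\beta^{(i)})^2)\theta^2/2+\theta^4$.

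If $\theta\to0$ and $i\theta^2\to t$, the central limit theorem gives $\beta^{(i)}\to1-2q(s+t)$. By bounded convergence,
\begin{equation}
K(\G_s)\le\int_s^{s+t_0}2q(t)(1-q(t))\,dt+h(q(s+t_0)).
\end{equation}
Letting $t_0\to\infty$ yields $K(\G_s)\le\Phi(s)$.

As $s\to\infty$ we have $q(s)\sim k_s(0)$, and l'H\^opital's rule gives $\Phi(s)\sim4k_s(0)$. By monotone convergence,
\begin{equation}
\frac{H(\G_s)}{k_s(0)}=\int e^{-z^2/2s}\,e^z\ln(1+e^{-2z})\,dz\to\int_0^\infty\ln(1+y^{-2})\,dy=\pi.
\end{equation}
It remains to prove the two lower bounds on $K^*(\G_s)$. In each case we find a function of the state that decreases by at most the cost of a step.

\subsection{Two Elementary Tools}
For $\theta\in[0,1)$ we use the variables
\begin{equation}
\theta=\tanh z,\qquad w=\sinh^2z,\qquad \ell=\ln(1+w)=2\ln\cosh z.
\end{equation}
We will need the inequalities
\begin{equation}
\label{eq:hyp}
\frac{d}{dw}(z\coth z)\ge\frac1{3(1+w)},\qquad z^2\ge\ell+\frac{\ell^2}6.
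\end{equation}
The first is equivalent to $3(\sinh z\cosh z-z)-2\sinh^3z/\cosh z\ge0$. This expression vanishes at zero and has derivative $2\sinh^4z/\cosh^2z$. Integrating the first inequality gives $d(z^2)/d\ell=z\coth z\ge1+\ell/3$, and integrating again gives the second.

\begin{lemma}
\label{lem:shape}
Let $D$ be continuously differentiable on $[0,1]$ and twice differentiable on $(0,1)$. Suppose that $D(0)\ge0$, that $D'(0)=D(1)=D'(1)=0$, and that $\{D''<0\}$ is an interval or empty. Then $D\ge0$.
\end{lemma}
\begin{IEEEproof}
To the left and to the right of the interval, $D$ is convex and lies above its tangents at $0$ and $1$, respectively. On the interval it is concave with nonnegative end values.
\end{IEEEproof}

\subsection{Low Rates}
The next lemma compares a hard decision taken after combining with a hard decision taken before combining. It is a comparison of the ``less noisy'' kind used in \cite{RP}.

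\begin{lemma}
\label{lem:low}
Let $0<s\le1/2$ and $b=\beta(\G_s)$. For all $\theta\in[0,1]$,
\begin{equation}
\beta(\G_s\vn\B(\theta))^2\le\mu_1(\B(b)\vn\B(\theta)).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Denote the two sides by $f(\theta)^2$ and $r(\theta)^2$. Put $a=b^2/(1-b^2)$ and $u=a+w$. Since $b^2<0.271$, we have $0<a\le3/8$.

By \eqref{eq:two}, $f''$ is the density of $T_{\G_s}$, so $f''=2k_s(z)(1+w)^{3/2}$. Also by \eqref{eq:two}, $r^2=u/(1+u)$. Differentiating with respect to $\theta$ gives
\begin{equation}
r'=\Bigl(\frac wu\Bigr)^{1/2}\Bigl(\frac{1+w}{1+u}\Bigr)^{3/2},\qquad
r''=\frac{a(1+w)^2P}{u^{3/2}(1+u)^{5/2}},\qquad P=4u^2+2(1-2a)u+1-a.
\end{equation}
The function $D=r-f$ and its derivative vanish at $0$ and at $1$. By Lemma~\ref{lem:shape}, it suffices to show that the set where $\lambda=\ln(r''/f'')$ is negative is an interval or empty. This holds if the function
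\begin{equation}
\Omega=u\frac{d\lambda}{dw}=\frac{(1-a)z\tanh z+az\coth z}{2s}+\frac{u}{2(1+w)}+\frac uP\frac{dP}{du}-\frac32-\frac{5u}{2(1+u)}
\end{equation}
is increasing in $w$, because then $d\lambda/dw$ can only change sign from negative to positive.

Since $z\ge\tanh z$, the derivative of $z\tanh z$ with respect to $w$ is at least $\frac12(1+w)^{-1}+\frac12(1+w)^{-2}$. Together with \eqref{eq:hyp} and $2s\le1$, this gives
\begin{equation}
\frac{d\Omega}{dw}\ge\frac{1/2-a/6}{1+w}+\frac{1-a}{(1+w)^2}+\frac{P_1}{P^2}-\frac5{2(1+u)^2},
\end{equation}
where $P_1=8(1-2a)u^2+16(1-a)u+2(1-a)(1-2a)$. Using $(1+u)^2\ge(1+w)(1+u+a)$, $u\ge w$ and $a\le3/8$, we obtain
\begin{equation}
\label{eq:slope}
(1+u)^2\frac{d\Omega}{dw}\ge\frac{(1+u)^2P_1}{P^2}-\frac{41-14u}{32}.
\end{equation}

Suppose first that $u\le1/4$. From $a\le u$ we get $P_1\ge2+6u$ and $P\le1+3u$. The first term on the right of \eqref{eq:slope} is then at least $2(1+2u)/(1+3u)>4/3>41/32$.

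Suppose next that $u\ge1/4$. We use $P_1\ge2u^2+10u$ and $P\le4u^2+2u+1$. The right side of \eqref{eq:slope} is positive because
\begin{equation}
64u(u+5)(1+u)^2-(41-14u)(4u^2+2u+1)^2
=4u^2\bigl[(56u+20)(u-1)^2-26(u-1)+21\bigr]+170u-41.
\end{equation}
Here the bracket is positive since $26^2<4\cdot20\cdot21$, and $170u>41$.
\end{IEEEproof}

We average Lemma~\ref{lem:low} over the bias of $\y_{\sim e}$ and apply Jensen's inequality twice. In any state of any schedule this gives
\begin{equation}
\beta_e^{2k}\le\mu_1(\B(b)\vn\y_{\sim e})^k\le\mu_k(\B(b)\vn\y_{\sim e}).
\end{equation}
By \eqref{eq:entropy} and \eqref{eq:cost}, the cost of a step is then at least the decrease of $H(\B(b)\vn\y_{\rm all})$. This quantity starts at $h(q(s))$ and ends at zero. Hence $K^*(\G_s)\ge h(q(s))$ for $s\le1/2$.

\subsection{High Rates}
We first bound the value of a binary message by an increase in the signal to noise ratio. Domination by a Gaussian experiment is also the basis of Gaussian differential privacy \cite{DRS}. Here we need a bound that is tight for weak messages.

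\begin{lemma}
\label{lem:dom}
For $s>0$ and $0<\theta<1$,
\begin{equation}
\G_s\vn\B(\theta)\preceq\G_{s+\sigma_s},\qquad\text{where}\quad\sigma_s=\ell+\frac{z^2-\ell}{s}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We begin with the error probabilities. The function
\begin{equation}
\epsilon(\G_t\vn\B(\theta))=\frac{1+\theta}2Q\Bigl(\sqrt t+\frac z{\sqrt t}\Bigr)+\frac{1-\theta}2Q\Bigl(\sqrt t-\frac z{\sqrt t}\Bigr)
\end{equation}
has derivative $-e^{-\ell/2}k_t(z)/2$ with respect to $t$. Put $\Delta(t)=\epsilon(\G_t\vn\B(\theta))-q(t+\sigma_t)$, $\xi=\ell/t$ and $\gamma=(z^2-\ell)/t^2$. Then
\begin{equation}
-2\Delta'(t)=e^{-\ell/2}k_t(z)-(1-\gamma)k_{t+\sigma_t}(0).
\end{equation}
This is positive if $\gamma\ge1$. Otherwise, twice the logarithm of the ratio of the two terms is
\begin{equation}
\ln(1+\xi+\gamma)-2\ln(1-\gamma)-\xi\ge\ln\Bigl(1+\xi+\frac{\xi^2}6\Bigr)+\frac{\xi^2}3-\xi\ge0.
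\end{equation}
The first inequality uses $\gamma\ge\xi^2/6$, which is \eqref{eq:hyp}. For the second, the middle expression vanishes at $\xi=0$ and has derivative $(\xi^2/2+\xi^3/9)/(1+\xi+\xi^2/6)$. So $\Delta$ is nonincreasing. It tends to zero as $t\to\infty$, and therefore $\Delta(s)\ge0$.

Now let $T$ and $T'$ be the biases of $\G_s\vn\B(\theta)$ and $\G_{s+\sigma_s}$, and put $D(\tau)=\E\max(T',\tau)-\E\max(T,\tau)$. We have $D(0)=2\Delta(s)\ge0$ and $D'(0)=D(1)=D'(1)=0$. Moreover, $D''$ is the density of $T'$ minus the density of $T$. At $\tau=\tanh y$, the logarithm of the ratio of the density of $T$ to that of $T'$ is
\begin{equation}
\text{const}-\frac{y^2}2\Bigl(\frac1s-\frac1{s+\sigma_s}\Bigr)+\ln\cosh\frac{yz}s.
\end{equation}
This is a concave function of $y^2$, so it is positive on an interval. Lemma~\ref{lem:shape} gives $D\ge0$, and \eqref{eq:blackwell} completes the proof.
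\end{IEEEproof}

For $s\ge3$ we have $\sigma_s\le\sigma_3$. Define
\begin{equation}
\zeta(\theta)=e^{-\sigma_3/2}=e^{-z^2/6}(\cosh z)^{-2/3},\qquad\zeta(1)=0,\qquad Z(\y)=\E\,\zeta(T_\y).
\end{equation}
Condition on the biases $T_j$ of channels $\y_1,\dots,\y_n$ and apply Lemma~\ref{lem:dom} repeatedly. For $s\ge3$ this gives
\begin{equation}
\label{eq:product}
\epsilon(\G_s\vn\y_1\vn\dots\vn\y_n)\ge\E\,q\Bigl(s-2\ln\prod_j\zeta(T_j)\Bigr)\ge q\Bigl(s-2\ln\prod_jZ(\y_j)\Bigr).
\end{equation}
The last step is Jensen's inequality. Indeed, $x\mapsto q(s-2\ln x)$ has the increasing derivative $e^{-s/2}(2\pi(s-2\ln x))^{-1/2}$ on $(0,1]$.

Next we show that the cost of a step controls the change of $Z$.

\begin{lemma}
\label{lem:step}
If $5/6\le b^2\le1$ and $\y\preceq\y'$, then $J(b,\y')-J(b,\y)\ge(1-b^2)\bigl(Z(\y)-Z(\y')\bigr)$.
\end{lemma}
\begin{IEEEproof}
Put $\omega(\theta)=\sum_k\alpha_k\theta^{2k}\sum_{i=0}^{k-1}(5/6)^i$. By \eqref{eq:J}, the left side is at least $(1-b^2)(\E\omega(T_{\y'})-\E\omega(T_\y))$. It therefore suffices to show that the continuous function $\omega+\zeta$ is convex and nondecreasing on $[0,1]$. Its slope at zero vanishes, and
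\begin{equation}
\omega''=\frac1{(1-\theta^2)(1-5\theta^2/6)}=\frac{\cosh^4z}{1+w/6},\qquad
-\zeta''=\zeta\cosh^4z\,\Bigl(1+\frac{\theta^2}3-\frac{(z-\theta)^2}9\Bigr).
\end{equation}
So we have to prove that
\begin{equation}
\Psi=\zeta\,\Bigl(1+\frac w6\Bigr)\Bigl(1+\frac{\theta^2}3-\frac{(z-\theta)^2}9\Bigr)\le1.
\end{equation}

Let $z\le1.7$ and put $\kappa=1/\cosh z=\sqrt{1-\theta^2}$, so that $\kappa\ge0.35$. Since $z^2\ge\ell$, we have $\zeta\le\kappa$. Hence
\begin{equation}
\kappa\Psi\le\Bigl(1-\frac{5\theta^2}6\Bigr)\Bigl(1+\frac{\theta^2}3\Bigr)=1-\frac{\theta^2}2-\frac{5\theta^4}{18}\le1-\frac{\theta^2}2-\frac{\theta^4}{2(1+\kappa)^2}=\kappa.
\end{equation}

Let $z\ge1.7$. The last factor of $\Psi$ is at most $\exp(1/3-(z-1)^2/9)$. We also have $1+w/6\le(1+20e^{-2z})\cosh^2z/6$ and $\ln\cosh z\le z-0.659$. Collecting terms gives
\begin{equation}
\Psi\le\exp\Bigl(\ln(1+20e^{-2z})-\tfrac5{18}(z-2.8)^2-0.27\Bigr).
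\end{equation}
On the intervals $[1.7,1.85]$, $[1.85,2.1]$ and $[2.1,\infty)$, the logarithm is at most $0.512$, $0.402$ and $0.263$, respectively. On the same intervals $\frac5{18}(z-2.8)^2$ is at least $0.250$, $0.136$ and $0$. The exponent is negative in all three cases.
\end{IEEEproof}

We can now finish the proof of Theorem~\ref{th:gauss}. Let $s\ge3$, and define $\Gamma(x)=\Phi(s-2\ln x)$ with $\Gamma(0)=0$. With $t=s-2\ln x$ we have
\begin{equation}
x\,\Gamma'(x)=4q(t)(1-q(t)),\qquad \Gamma'(x)=4e^{-s/2}\,e^{t/2}q(t)(1-q(t)).
\end{equation}
The integral representations of $Q$ and $Q^2$ in \cite{SD} give
\begin{equation}
q(t)(1-q(t))=\frac1\pi\int_{\pi/4}^{\pi/2}\exp\Bigl(-\frac t{2\sin^2\varphi}\Bigr)d\varphi.
\end{equation}
Thus $e^{t/2}q(t)(1-q(t))$ decreases in $t$, and $\Gamma$ is increasing and convex.

Assign the value $\Gamma(\prod_jZ(\y_j))$ to a state. Along any schedule it starts at $\Phi(s)$ and ends at zero. Consider a step on entry $e$ in which it decreases, and put
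\begin{equation}
x=\prod_{j\ne e}Z(\y_j)>0,\qquad b=1-2q(s-2\ln x).
\end{equation}
Since $\Gamma$ is convex and $Z\le1$, the decrease is at most
\begin{equation}
x\,\Gamma'(x)\bigl(Z(\y_e)-Z(\y_e')\bigr)=(1-b^2)\bigl(Z(\y_e)-Z(\y_e')\bigr).
\end{equation}
We have $b^2\ge(1-2q(3))^2>0.84>5/6$, so Lemma~\ref{lem:step} bounds this by $J(b,\y_e')-J(b,\y_e)$. By \eqref{eq:product} we have $\beta_e\le b$, so the last expression is at most the cost of the step. Summing over the steps gives $K^*(\G_s)\ge\Phi(s)$, and Theorem~\ref{th:gauss} is proved.

\section{Numerical Results}
\label{sec:numerical}
The end points $s=1/2$ and $s=3$ of Theorem~\ref{th:gauss} correspond to the rates $0.2054$ and $0.7996$. Since $\Cb(\G_s)$ is nondecreasing in $s$, the theorem determines the required $E_b/N_0$ at all rates up to $0.2$ and from $0.8$ upwards. Table~\ref{tab:limits} compares it with the Shannon limits for soft and hard decisions. The entry for rate $0.5$ is only the achievable value obtained from $\Phi$.

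\begin{table}[ht]
\centering
\caption{Required $E_b/N_0$ in dB on the BIAWGN channel.}
\label{tab:limits}
\begin{tabular}{lccccc}
\hline
Rate & $0.2$ & $0.5$ & $0.8$ & $0.9$ & $0.9375$\\
\hline
Shannon limit, soft decisions & $-0.96$ & $0.19$ & $2.04$ & $3.20$ & $3.89$\\
BMP limit (Theorem~\ref{th:gauss}) & $0.84$ & $\le1.56$ & $2.74$ & $3.70$ & $4.31$\\
Shannon limit, hard decisions & $0.84$ & $1.77$ & $3.37$ & $4.40$ & $5.02$\\
Soft channel thresholds in \cite[Table~I]{LPK} & & $2.30$ & & & $5.02$\\
\hline
\end{tabular}
\end{table}

At the three high rates, binary messages allow a gain of $0.6$ to $0.7$~dB over the hard decision limit. A loss of $0.4$ to $0.7$~dB against the soft decision limit remains for every code and decoder in the model. At rate $0.2$ the whole difference of $1.8$~dB is lost, although the variable nodes know the channel output exactly.

\section{Conclusions}
\label{sec:conclusions}
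We determined the largest design rate for symmetric, extrinsic binary message passing without memory on tree-like graphs with arbitrary component codes. It falls short of the Shannon capacity on every BMS channel other than the BSC. On the Gaussian channel it equals the hard decision capacity at rates up to $0.2$. At rates from $0.8$ upwards it is given by \eqref{eq:intro}, and it is approached when each variable node collects many weak answers from its check nodes.

Three questions remain open. We have not evaluated \eqref{eq:K} for the Gaussian channel with $1/2<s<3$. Our component codes come from an existence argument without an efficient decoder, and we do not know whether linear component codes can reach the same limit. Finally, the converse uses the fact that BSCs are ordered by degradation, so it does not extend directly to asymmetric or ternary messages from the variable nodes.

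\end{document}
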